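# The Retrieval Power of Discrete Hopfield Nets without Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study synchronous threshold nets in which no unit has a prescribed initial state. Such a net *retrieves* a Boolean function $f$ if, started with $x$ on its $n$ key units and arbitrary values on its remaining work units, it converges with $x$ still in place and $f(x)$ on an output unit. We prove that at polynomial size, asymmetric nets retrieve exactly NP/poly ∩ coNP/poly, symmetric (Hopfield) nets exactly the languages decidable by nonuniform polynomial local search, and Hopfield nets with polynomial weights exactly P/poly. A single initialized unit restores PSPACE/poly. We also separate symmetric from asymmetric nets unconditionally. Retrieving an explicit function takes $\Theta(\sqrt n)$ work units in an asymmetric net but $\Theta(n/\log n)$ in a Hopfield net, and making a retrieving net with $e$ edges symmetric can require $\Omega(e^2/\log e)$ edges.

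## 1 Introduction

We ask how far the computational equivalence of symmetric and asymmetric threshold nets depends on hidden units, meaning units whose initial states are chosen by the designer of the net.

Orponen (1996) proved that polynomial size Hopfield nets with hidden units compute PSPACE/poly, as asymmetric nets do, and that with polynomially bounded weights they compute P/poly. Šíma *et al.* (2000) reduced the cost of symmetry to a constant factor: the convergent computations of an asymmetric net with $p$ units can be simulated by a Hopfield net with $6p+2$ units. Both simulations are driven by a clock that must be wound up beforehand. The associative memory of Hopfield (1982) has no such provision, since every state is a legitimate input. Orponen left open the question of which mappings are computed in that model.

We answer this question for mappings that complete a pattern from a key. A key $x$ is placed on $n$ of the units, and the other units hold anything at all, for instance the remains of an earlier recall. The net must settle in a state that contains both $x$ and an associated bit $f(x)$. We call this *retrieving* $f$. It is a form of self-stabilization (Dijkstra 1974). All updates are synchronous.

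For polynomial size nets we obtain the following characterizations in Sections 3 and 4. Here PLS/poly denotes the languages that can be decided by finding an arbitrary local optimum of a nonuniform polynomial local search problem.

| Type of net | Computed with hidden units (Orponen 1996) | Retrieved without hidden units |
|---|---|---|
| asymmetric | PSPACE/poly | NP/poly ∩ coNP/poly |
| symmetric | PSPACE/poly | PLS/poly |
| symmetric, polynomial weights | P/poly | P/poly |

One initialized unit is enough for Hopfield nets to retrieve all of PSPACE/poly. Thus, for retrieval, Orponen's theorem can be improved down to one hidden unit, but not to none, unless the polynomial hierarchy collapses.

In Section 5 we show, with no complexity assumption, that the linear simulation fails once the last hidden unit is removed. For an explicit function, the number of non-key units needed for retrieval is $\Theta(\sqrt n)$ in asymmetric nets and $\Theta(n/\log n)$ in Hopfield nets. For almost all functions, the numbers of edges are $\Theta(2^{n/2})$ and $\Theta(2^n/n)$, and the numbers of units are $\Theta(2^{n/3})$ and $\Theta(\sqrt{2^n/n})$. The lower bounds allow arbitrary weights, self-connections and convergence times.

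Several ingredients have precedents. The class PLS is due to Johnson *et al.* (1988). Schäffer and Yannakakis (1991) proved that finding a stable state of a Hopfield net is PLS-complete, and P-complete for small weights. We borrow from them and from Krentel (1990) the use of two competing copies of a circuit. Their nets depend on the instance, and only stable states matter. Here one net must serve all inputs of a given length, and it must have no cycles of length two.

Our counting lemma extends the argument by which Chow (1961) characterized a threshold function by its first moments. Geometrically, it counts the vertices of a Minkowski sum, as Elizalde and Woods (2007) do for graphical models. Their bound has an exponent quadratic in the number of parameters, whereas we need a linear one. We combine the lemma with Nechiporuk's method of counting subfunctions, which was applied to threshold circuits by Roychowdhury *et al.* (1994).

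Computation by ground states with pinned inputs is also studied by Moore *et al.* (2025). Anthony *et al.* (2017) show that representing every *real-valued* function exactly as a minimum of a quadratic takes $\Theta(2^{n/2})$ auxiliary variables, but their dimension argument does not apply to Boolean outputs.

## 2 Preliminaries

A *net* has units $1,\dots,p$, integer weights $w_{ij}$ and integer thresholds $\theta_i$. Its update map $F:\{0,1\}^p\to\{0,1\}^p$ is given by
$$F(s)_i=\Big[\sum_j w_{ij}s_j\ge\theta_i\Big],$$
where brackets denote truth values. A state $s$ is *stable* if $F(s)=s$. The *size* of the net is $p$, its *edges* are the pairs $(i,j)$ with $w_{ij}\ne0$, and its *weight* is $\sum|w_{ij}|$. It is a *Hopfield net* if $w$ is symmetric. The word "asymmetric" means only that symmetry is not required. Logarithms are to base 2.

The first $n$ units are the *key units* and the others are the *work units*. Unit $n+1$ is the output. A net *computes $f:\{0,1\}^n\to\{0,1\}$ from all states* if, for all $x$ and $y$, the trajectory from $(x,y)$ reaches a stable state with output $f(x)$. It *retrieves* $f$ if, in addition, that stable state has key $x$.

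Call a key $x$ *frozen* if $F$ maps every state with key $x$ to a state with key $x$. In a retrieving net every key is frozen, because $s$ and $F(s)$ are both admissible initial states and have the same limit. Conversely, we can freeze all keys of any net without affecting symmetry. It suffices to give each key unit self-connection $2L$ and threshold $L$, where $L$ exceeds the total absolute weight of its other incoming edges.

Let PRET be the class of languages whose characteristic functions on $\{0,1\}^n$ are retrieved by nets of size polynomial in $n$. In PRET(symm) the nets must be Hopfield nets, and in PRET(symm, small) they must also have polynomial weight.

A language $A$ is in PLS/poly if there are a polynomial $r=r(n)$ and polynomial size circuit families which, for $|x|=n$ and $|y|=r$, compute a value $V(x,y)\in\mathbb N$, a successor $S(x,y)\in\{0,1\}^r$ and a bit $R(x,y)$ such that
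$$V(x,S(x,y))\le V(x,y)\quad\Longrightarrow\quad R(x,y)=[x\in A].\tag{1}$$

We use three standard facts. First, there are at most $2^{k^2+1}$ threshold functions of $k$ variables (Muroga 1971).

Second, any update map can be realized with weights and thresholds of polynomially many bits, preserving symmetry if present. Indeed, the conditions $\sum_jw_{ij}s_j-\theta_i\ge0$ or $\le-1$ form a feasible linear system in $O(p^2)$ unknowns with coefficients $0,\pm1$. Cramer's rule gives a short rational solution, which can be scaled to integers.

Third, a Hopfield net has the Liapunov function
$$G(s,s')=s^{T}ws'-\sum_i(\theta_i-\tfrac12)(s_i+s'_i)$$
(Poljak and Sůra 1983; Goles *et al.* 1985). It is symmetric in its arguments, and $F(s)$ is the unique maximizer of $G(s,\cdot)$. Maximizing over each argument in turn gives
$$G(s,s')\le G\big(F(s'),F(F(s'))\big),\quad\text{with equality iff } s=F(s')\text{ and }s'=F(s).\tag{2}$$
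In particular, every trajectory of a Hopfield net ends in a cycle of length one or two.

## 3 Retrieving Functions with Asymmetric Nets

An asymmetric net can search a cyclically ordered set from any starting point. Its delays split the computation into several interleaved searches, and these must be made to agree.

**Lemma 3.1** *Let $\Phi(x,Y,Y')\in\{0,1\}^r$, where $|Y|=|Y'|=r$, be computed by a threshold circuit of depth less than $D$. Let $R(x,Y)$ be computed by another threshold circuit, and suppose the two have $g$ gates and $e$ wires in total. Then there is a net with all keys frozen, $O(D(g+r))$ work units and $O(n+e+D(g+r))$ edges, containing a register $Y$ such that from every initial state*
$$Y(t+D)=\Phi(x,Y(t),Y(t-1))\qquad(t\ge1).$$
*If $Y(t)$ is eventually equal to a constant $Y^*$, the net converges with output $R(x,Y^*)$.*

*Proof.* On level 0 put $Y$ and a register $Y'$ that copies $Y$. Put each gate of depth $i$ in the first circuit on level $i$. Extend each of these units by a chain of identity gates up to level $D-1$. Each gate reads its non-key inputs from the preceding level, and $Y$ reads the outputs of the circuit from level $D-1$. This gives the recurrence.

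Attach the circuit for $R$ without feedback. The work units outside $Y$ form an acyclic net, so they settle when $Y$ does. □

**Theorem 3.2** PRET = NP/poly ∩ coNP/poly.

*Proof.* If a net retrieves $f$, then each key $x$ occurs in some stable state, and every such state has output $f(x)$. With a description of the net as advice, stable states therefore certify both membership and nonmembership.

Conversely, let $A\in$ NP/poly ∩ coNP/poly. Call $Y\in\{0,1\}^r$ a *witness* for $x$ if it consists of the bit $[x\in A]$ followed by a certificate for that answer. For a suitable polynomial $r$, every $x$ has a witness, and polynomial size circuits recognize witnesses. Let $\Phi(x,Y,Y')$ be the least witness among $Y,Y'$ if there is one, and $Y+1\bmod 2^r$ otherwise. Let $R$ return the first bit of $Y$, and apply Lemma 3.1.

Each sequence $Y(t),Y(t+D),Y(t+2D),\dots$ is incremented until it holds a witness. From then on it is a nonincreasing sequence of witnesses. Hence, for all large $t$,
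$$Y(t)=Y(t+D)\le Y(t-1).$$
A periodic nonincreasing sequence is constant, so the net converges with the correct output. □

For the unconditional separations we need small nets. Our explicit example is the *indexed comparison* function. For $t=2^\ell\ge2$, its input consists of $\ell$-bit numbers $X_0,\dots,X_{t-1},j,z$, so that $n=(t+2)\ell$, and
$$\mathrm{CMP}_t(X,j,z)=[X_j\ge z].$$
The construction below recovers many bits from a single weighted sum. For initialized nets this idea appears, for example, in Siegelmann and Sontag (1994) and Koiran and Sontag (1998).

**Theorem 3.3** *The function $\mathrm{CMP}_t$ is retrieved by an asymmetric net with $O(\sqrt{t\log t})$ work units. Every Boolean function of $n$ variables is retrieved by an asymmetric net with $O(2^{n/3})$ units, and by one with $O(2^{n/2})$ edges.*

*Proof.* Suppose that $T(x)$ is a nonzero $r$-bit number and that a constant depth circuit tests whether $Y=T(x)$. Represent the field $GF(2^r)$ in the basis $1,\alpha,\dots,\alpha^{r-1}$, where $\alpha$ generates the multiplicative group. Define $\Phi$ to be $Y$ if $Y=T(x)$, to be $1$ if $Y=0$, and to be $\alpha Y$ otherwise.

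Each bit of $\alpha Y$ is the parity of at most two bits of $Y$. Thus $\Phi$ has constant depth and needs $O(r)$ gates and wires beyond the test. Every orbit of $\Phi$ ends at $T(x)$, so the register of Lemma 3.1 converges to $T(x)$.

In both applications, $T(x)$ is one of $b$ numbers $T_J$, selected by a field of the key. Each $T_J$ is affine in the key bits and in gates that depend only on the key. A field of $m$ bits can be decoded into $2^m$ indicator gates with $O(2^m)$ gates and wires in depth two, by decoding its halves first. If $q_J$ is the indicator of $J$, the required test is the conjunction of the $2b$ gates
$$[\,Y-T_J\ge 2^r(q_J-1)\,],\qquad[\,T_J-Y\ge2^r(q_J-1)\,].$$

For $\mathrm{CMP}_t$, divide the table $X$ into $b=t/c$ blocks of $c$ entries, where $c=\Theta(\sqrt{t/\ell})$ is a power of two. Put $r=c\ell+1$, and let $T_J$ be $2^{c\ell}$ plus block $J$ read as a binary number. The high bits of $j$ select $J$. Decode the low bits into indicators $d_k$, and write $Y^{(k)}$ for the $k$th $\ell$-bit field of $Y$. The output is the disjunction of the gates $[Y^{(k)}-z\ge t(1-d_k)]$. There are $O(t/c+c\ell)=O(\sqrt{t\ell})$ gates in all.

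For an arbitrary $f$, split the key into fields $(i,J,k)$ with ranges of sizes $a,b,c$, where $abc=2^n$. Let their indicators be $u_i,q_J,d_k$. Put $r=c+1$ and
$$T_J=2^c+\sum_i u_i\sum_{k=0}^{c-1}f(i,J,k)2^k .$$
The output is $\bigvee_k(d_k\wedge Y_k)$. The circuits have $O(a+b+c)$ gates and $O(b(a+c))$ wires. For the bound on units take $a,b,c=\Theta(2^{n/3})$. For the bound on edges take $b=1$ and $a,c=\Theta(2^{n/2})$. □

## 4 Simulating Local Search with Symmetric Nets

A Hopfield net may be started at an optimum of its Liapunov function, so it cannot rely on a clock. We now determine what it can still retrieve.

A multilinear quadratic polynomial $H$ with integer coefficients defines a Hopfield net without self-connections. The weight $w_{uv}=w_{vu}$ is the coefficient of $uv$, and $\theta_u$ is minus the coefficient of $u$. The next state of $u$ is then $[\partial_uH\ge0]$. We always freeze the keys afterwards, as in Section 2.

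A *list of terms* $H_1,\dots,H_m$, each of them such a polynomial, stands for $H=\sum_k\Lambda^{m-k}H_k$. Here $\Lambda$ is an integer larger than the sum of the absolute values of the coefficients of any one term. The sign of $\partial_uH$ is then the sign of the first nonzero $\partial_uH_k$.

The *gate term* of a threshold gate $g=[\lambda\ge0]$, where $\lambda$ is an integer affine form, is $g(2\lambda+1)$. Its derivative in $g$ never vanishes. If it is the first term containing $g$, then $g$ behaves exactly as the gate does. Listing gate terms in topological order gives the following known fact (see Parberry 1994).

(∗) *A function computed by a threshold circuit with $g$ gates and $e$ wires is retrieved by a Hopfield net with $g$ work units and at most $2e+n$ edges.*

To exclude cycles of length two, we color the work units 0 and 1. Suppose that $F(s)=s'$ and $F(s')=s$. This cycle has two *threads*, both with the key of $s$. One takes its color 0 values from $s$ and its color 1 values from $s'$, and the other does the opposite. The value of a work unit in a thread is given by its update rule, with neighbors of the opposite color read in the same thread and neighbors of its own color read in the other thread. We have $s=s'$ exactly when the two threads coincide.

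**Theorem 4.1** PRET(symm) = PLS/poly.

*Proof.* Given a retrieving Hopfield net with short weights, let the solutions for $x$ be the pairs $(s,s')$ of states with key $x$. Let $V$ be $2G$ plus a constant that makes it nonnegative. Let $S(s,s')=(F(s'),F(F(s')))$, and let $R$ be the output bit of $s$. If $S$ does not increase $V$, then $s$ is periodic by (2). The net converges from $s$, so $s$ is stable and its output is correct. This proves (1).

For the converse, let $V,S,R$ satisfy (1). We suppress the argument $x$. Replacing $V(y)$ by $2^rV(y)+y$ preserves (1), so we may assume that $V$ is injective.

*The evaluator.* We compute the binary digits of $V$ from the literals $x_j,1-x_j,y_k,1-y_k$. We use AND gates of fan-in one or two, and OR gates with two inputs that are never both true. Each digit is the output of a gate of its own. Such a circuit is obtained from a NAND circuit by computing both polarities of every gate, using $\neg g=a\wedge b$ and $g=\neg a\vee(a\wedge\neg b)$.

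For an AND gate $g$, let $\sigma_g$ be the sum of its inputs minus its fan-in. For an OR gate, let $\sigma_g$ be the sum of its inputs minus one. In a correct evaluation $\sigma_g\le0$, with equality exactly when $g$ is true.

*The units.* The work units are the following.

- A switch $q$. We write $q_1=q$ and $q_0=1-q$.
- For each *side* $i\in\{0,1\}$, an $r$-bit register $y^i$ and a copy of the evaluator reading $x$ and $y^i$. Let $V^i$ be the number displayed by its digit gates. This is a linear form in their states.
- A threshold circuit called the *controller*. Its only gates that read the registers are $a^i_k=q_i\wedge y^i_k$. It forms $u_k=a^0_k\vee a^1_k$, so that $u=y^q$, and it has identity gates $u'_k$ reading $u_k$. Further gates compute the output $R(u)$, and the string $z$ of greatest value $V$ among $u$, $u'$ and $S(u)$.
- A threshold circuit called the *monitor*. It reads $q,y^0,y^1,z$ and computes two copies of each of the bits $\rho^i=[q_i=0\text{ and }y^i\ne z]$.

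Give color 0 to $q$, the registers, $u$ and $u'$. Give color 1 to the digit gates, the gates $a^i_k$ and $z$. Give the two copies of each $\rho^i$ different colors, and color the remaining gates arbitrarily.

Now subdivide every circuit wire that joins two work units of the same color by an identity gate of the other color, **except for the wires from $u_k$ to $u'_k$**. In an evaluator, an identity gate is an AND gate of fan-in one. The wires into $a^i_k$ need no subdivision.

*The terms.* The net is given by the following list, in this order.

1. The terms $g\sigma_g$ for all evaluator gates, in topological order.
2. The term $q(2V^1+1)+2(1-q)V^0$.
3. The gate terms of the controller, in topological order.
4. The terms $y^i_k(2z_k-1)$.
5. The gate terms of the monitor, in topological order.
6. The terms $g(1-2\rho^i)$ for the evaluator gates $g$ of side $i$, using the copy of $\rho^i$ whose color differs from that of $g$.

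The net has polynomial size. Controller and monitor gates first occur in their own gate terms, so they behave as ordinary gates. The only edges between work units of equal color join $u_k$ to $u'_k$, and they do not affect the update of $u_k$.

Consider any cycle of length at most two, and fix one of its threads. In this thread, $u'$ equals the value of $u$ in the other thread. Every other work unit agrees with its update rule applied to the thread itself. By the *true value* of an evaluator gate of side $i$ we mean its value in a correct evaluation on the thread's $y^i$. We analyze the thread in four steps.

(i) *An evaluator gate $g$ that is on has true value 1, and $\sigma_g=0$.* Use induction in topological order. The inputs of $g$ are at most their true values. Hence $\sigma_g\le0$, and the inequality is strict if the true value of $g$ is 0. The first term containing $g$ has derivative $\sigma_g$, so $\sigma_g<0$ forces $g$ off.

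(ii) *Both $\rho^0$ and $\rho^1$ are 0.* Suppose that $\rho^i=1$, so that $q_i=0$ and $y^i\ne z$. If some evaluator gate of side $i$ is on, let $g$ be the last one. The derivative in $g$ of its own term vanishes by (i). So do the derivatives of the other terms of group 1, because the later gates of side $i$ are off. The derivative of term 2 is a multiple of $q_i=0$, and groups 3–5 do not contain $g$. Group 6 gives $-1$ and forces $g$ off, a contradiction.

Thus the whole evaluator of side $i$ is off. The gates $a^i_k$ are off as well, since $q_i=0$. All derivatives of groups 1–3 in $y^i_k$ therefore vanish, and group 4 forces $y^i=z$. This contradicts $\rho^i=1$.

(iii) *Every evaluator gate has its true value.* Otherwise, let $g$ be the first that does not. By (i), it is off and has true value 1. Its inputs are correct, so $\sigma_g=0$. The remaining derivatives in $g$ from groups 1 and 2 are nonnegative, since evaluator gates are never negated. By (ii), group 6 gives $+1$. Hence $g$ is on, a contradiction.

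(iv) *The switch selects the better register.* The first term containing $q$ is term 2, and its derivative $2(V^1-V^0)+1$ is odd. By (iii), $q=1$ exactly when $V(y^1)\ge V(y^0)$.

The selected register holds $u$, and by (ii) the other holds $z$. From (iv) and the definition of $z$ we obtain
$$V(u)\ \ge\ V(z)\ =\ \max\{V(u),V(u'),V(S(u))\}.\tag{3}$$
Injectivity of $V$ gives $z=u$. Since (3) holds in both threads, it also gives $u=u'$.

Thus both registers hold the same string $u$ in both threads, and $q=1$ in both. These values determine all the gates, so the threads coincide and the cycle is a stable state. Finally, $V(S(u))\le V(u)$ by (3), so the output is correct by (1). □

The priorities in this construction require exponential weights, as may those in (∗). For polynomial weights we check the gates of a circuit one at a time along a chain.

**Theorem 4.2** PRET(symm, small) = P/poly.

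*Proof.* In any net we may assume that $|\theta_i|\le1+\sum_j|w_{ij}|$. With polynomial size and weight, the integer $2G$ then has a polynomial range. By (2), a retrieving net converges in polynomial time, so its language is in P/poly.

Conversely, take a Boolean circuit with two-input gates $g_1,\dots,g_m$ in topological order and output $g_m$. Define $2m$ *stages*, each consisting of four mutually exclusive conjunctions. Those of stage $2k-1$ specify the four assignments to the inputs of $g_k$. Those of stage $2k$ specify in addition the resulting value of $g_k$. For $\gamma$ in stage $2k-1$, put $\epsilon_\gamma=1$ if the resulting value is 1, and $\epsilon_\gamma=-1$ otherwise.

The work units are the $g_k$, a unit $v_\gamma$ for each conjunction $\gamma$ of each stage, and units $c_1,\dots,c_{2m}$. Let $c_0$ be the constant 1. Let $\nu_\gamma$ be the number of violated literals of $\gamma$, which is an affine form. Put $A_i=4(4m+1-i)$, and let $U_j$ be the sum of the $v_\gamma$ of stage $j$. We use the single polynomial
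$$\begin{aligned}H={}&\sum_j\sum_{\gamma\text{ in stage }j}v_\gamma\big(2-A_1\nu_\gamma-A_{2j-1}(1-c_{j-1})\big)\\&+\sum_jc_j\big(2-A_{2j}(1-U_j)\big)+\sum_k\sum_{\gamma\text{ in stage }2k-1}\epsilon_\gamma v_\gamma g_k .\end{aligned}$$
The resulting net has polynomial weight.

Consider a stable state, and let $\gamma$ belong to stage $j$. If $\gamma$ is false or $c_{j-1}=0$, the derivative in $v_\gamma$ is at most $3-A_{2j-1}+A_{2j}=-1$. Otherwise it is at least 1. Hence $v_\gamma=c_{j-1}\wedge\gamma$, and $U_j\le1$ for all $j$. The derivative in $c_j$ is at least 2 if $U_j=1$, and at most $2-A_{2j}+A_{2j+1}=-2$ if $U_j=0$. Hence $c_j=U_j$.

Suppose that some $c_j$ is 0, and take the first such $j$. No conjunction of stage $j$ is true, so $j=2k$ is even. All $v_\gamma$ from stage $2k$ onward are off. The derivative in $g_k$ is therefore $\epsilon_\gamma$, where $\gamma$ is the true conjunction of stage $2k-1$. So $g_k$ has the value that its inputs dictate. This makes a conjunction of stage $2k$ true, a contradiction.

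It follows that all $c_j$ are 1 and all gates are correct. In particular, there is only one stable state with a given key. Give the $v_\gamma$ color 1 and the other work units color 0. No edge joins work units of equal color, so both threads of any cycle are stable states. They therefore coincide. □

A single hidden unit removes these limitations, because it can initialize all the others.

**Proposition 4.3** *Suppose that a Hopfield net $N$ with $p$ units converges with output $f(x)$ on every input $x\in\{0,1\}^n$, when its non-input units start in prescribed states. Then a Hopfield net with $p+2n+2$ units retrieves $f$ from all initial states in which one particular work unit is on.*

*Proof.* Add new key units $x_i$ and work units $a,b,g_1,\dots,g_n$, where $a$ starts on. List the terms $-a$, then $b(2a-1)$, then all $g_i(2a+2x_i-3)$, and finally a term $v\lambda_v$ for each unit $v$ of $N$. Here $\lambda_v=2g_i-b$ for the $i$th input unit of $N$. For the other units, $\lambda_v$ is $b$ or $-b$ according as $v$ should start on or off.

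Multiply the resulting polynomial by a constant so large that it overrides $N$ whenever its derivative is nonzero. Add the weights and thresholds of $N$, and freeze the keys.

At time 1 we have $a=0$, $b=1$ and $g_i=x_i$. At time 2 the net $N$ is in its proper initial state. From time 2 onward, $a$, $b$ and all $g_i$ are off, so $N$ runs undisturbed. □

**Corollary 4.4** *With one initialized unit, polynomial size Hopfield nets retrieve every language in* PSPACE/poly. *With none, they do not, unless the polynomial hierarchy collapses.*

*Proof.* The first claim follows from Proposition 4.3 and the simulations of Orponen (1996) and Šíma *et al.* (2000). If PSPACE/poly ⊆ PRET, then coNP ⊆ NP/poly by Theorem 3.2, and the hierarchy collapses to its third level (Yap 1983). □

## 5 Separating Symmetric Nets from Asymmetric Nets

A proof that PRET(symm) ≠ PRET would show that NP ⊄ P/poly. Polynomial gaps, however, can be proved outright. The reason is that the ground states of a retrieving Hopfield net must display the right answers, and there are few possible systems of ground states.

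For a Hopfield net, put $M=w-\mathrm{diag}(2\theta_i-1)$ and $Q(s)=s^TMs=G(s,s)$. The *ground state* $s_x$ is the lexicographically first maximizer of $Q$ among the states with key $x$.

**Lemma 5.1** *(a) If a Hopfield net converges from all states and $x$ is frozen, then $s_x$ is stable.*

*(b) Fix a set $K$ of $m$ keys and a set of $d$ matrix positions $\{i,j\}$, with $i=j$ allowed. Consider Hopfield nets on the same units whose matrices $M$ agree in all other positions that involve a work unit. These nets give at most $(m+1)^d$ different systems $(s_x)_{x\in K}$.*

*Proof.* (a) Let $(s,s')$ maximize $G$ over pairs of states with key $x$. Since $x$ is frozen, equality holds in (2). Since the net converges, $s=s'$ and this state is stable. Hence the maximum of $G$ over these pairs equals $Q(s_x)$. The pair $(s_x,s_x)$ is therefore also a maximizer, and $s_x$ is stable.

(b) Form the Hebbian matrix $C=\sum_{x\in K}s_xs_x^T$. Its entries lie in $\{0,\dots,m\}$, and those indexed by two key units depend only on $K$. We show that its entries in the $d$ given positions determine the system.

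Take two nets, with data $M,s_x,C$ and $M',s'_x,C'$, such that $C$ and $C'$ agree in those positions. At every position, either $M-M'$ or $C-C'$ vanishes. Therefore
$$0=\sum_{i,j}(M-M')_{ij}(C-C')_{ij}=\sum_{x\in K}\big(Q(s_x)-Q(s'_x)\big)+\sum_{x\in K}\big(Q'(s'_x)-Q'(s_x)\big).$$
Every summand on the right is nonnegative, so all of them vanish. Thus $s_x$ and $s'_x$ both maximize $Q$ and $Q'$ among the states with key $x$. Each is lexicographically no later than the other, so they are equal. □

Each parameter thus contributes at most $\log(m+1)$ bits to the ground states, however precisely it is chosen. In the nets of Theorem 3.3, a single parameter contributes a whole register of bits.

**Theorem 5.2** *The least number of work units needed to retrieve $\mathrm{CMP}_t$ lies between $t/2$ and $t+1$ for Hopfield nets, and is $\Theta(\sqrt{t\log t})$ for asymmetric nets. In terms of the input length, these numbers are $\Theta(n/\log n)$ and $\Theta(\sqrt n)$.*

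*Proof.* Let $\delta$ denote Hamming distance. The function is the disjunction over $0\le J<t$ of the threshold gates $[X_J-z\ge t\,\delta(j,J)]$. By (∗), $t+1$ work units suffice in a Hopfield net.

Now let any net with $h$ work units retrieve $\mathrm{CMP}_t$. All keys are frozen, so we may fix the table $X$, delete its units, and absorb their contributions into the thresholds. This gives $t^t$ nets that differ only in their thresholds. They retrieve $t^t$ different functions of the $t^2$ keys $(j,z)$.

In the symmetric case, Lemma 5.1(a) shows that these nets have pairwise different systems of ground states. Part (b), applied to the $h$ diagonal positions of the work units, gives
$$(t^2+1)^h\ge t^t.$$
Since $t$ is even and $(t^2+1)^{t/2-1}<2t^{t-2}<t^t$, we have $h\ge t/2$.

In the asymmetric case, each work unit compares its threshold with at most $t^22^h$ possible weighted sums. It therefore has at most $t^22^h+1$ possible update rules. Hence $(t^22^h+1)^h\ge t^t$, which gives $h(h+2\ell+1)\ge t\ell$ and $h=\Omega(\sqrt{t\ell})$. Theorem 3.3 supplies the matching upper bound. □

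The next theorem counts all units and edges. Its lower bounds hold even for nets that are allowed to overwrite the key.

**Theorem 5.3** *Fix $\varepsilon>0$. For all but a fraction $o(1)$ of the Boolean functions $f$ of $n$ variables, the following hold.*

*(a) Every Hopfield net that computes $f$ from all states has at least $(\sqrt2-\varepsilon)\sqrt{2^n/n}$ units and $\Omega(2^n/n)$ edges.*

*(b) Every net that computes $f$ from all states has $\Omega(2^{n/3})$ units and $\Omega(2^{n/2})$ edges.*

*For every $f$, each of the four bounds is attained up to a constant factor by a retrieving net of the corresponding type.*

*Proof.* We first show that for almost all $f$, nearly all keys must be frozen. For each key unit, choose two assignments to the work units that respectively maximize and minimize their contribution to its weighted sum. If $x$ is not frozen, then one of these $2n$ assignments changes $x$ in a single step.

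Each chosen assignment induces a map $\pi$ on keys, given by $n$ threshold functions of $n$ variables. A state and its successor have the same limit, so $f\circ\pi=f$. There are at most $2^{2n^2(n^2+1)}\le2^{4n^4}$ possible lists of $2n$ such maps.

Suppose that at least $k$ keys are moved by maps in a given list. The graph joining each $x$ to its images then has at most $2^n-k/2$ components. So at most a fraction $2^{-k/2}$ of all functions are invariant under the list. Take $k=10n^4$ and sum over the lists. Outside a fraction $2^{-n^4}$ of the functions $f$, every net computing $f$ from all states has fewer than $10n^4$ keys that are not frozen.

There are $2^{O(n^5)}$ ways to choose these keys and the values of $f$ on them. On the remaining keys, $f$ is determined by the ground states, by Lemma 5.1(a). We may pad any net with isolated units. By Lemma 5.1(b), the number of nonexceptional functions computed from all states by Hopfield nets with at most $p$ units is therefore at most
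$$2^{O(n^5)}(2^n+1)^{p(p+1)/2}.$$
This is $o(2^{2^n})$ when $p\le(\sqrt2-\varepsilon)\sqrt{2^n/n}$.

For nets with at most $e\le2^n$ edges, we may take $p=n+2e+1$, after deleting or adding isolated work units other than the output. There are at most $(p^2+1)^e=2^{O(ne)}$ edge sets. For each of them, Lemma 5.1(b) applies with $d\le e+p$. The total count is $2^{O(ne+n^5)}$, which completes the proof of (a).

For (b), there are at most $2^{p(p^2+1)}$ update maps on $p$ units. With at most $e$ edges there are again $2^{O(ne)}$ edge sets. An edge set with in-degrees $k_i$ supports at most $\prod_i2^{k_i^2+1}\le2^{e^2+p}$ update maps. Comparing these counts with $2^{2^n}$ gives both bounds.

The asymmetric upper bounds are in Theorem 3.3. Every Boolean function has a threshold circuit with $O(\sqrt{2^n/n})$ gates (Nechiporuk 1964; Lupanov 1973), and a circuit with $O(2^n/n)$ AND, OR and NOT gates of fan-in at most two (Lupanov 1958). The symmetric upper bounds follow by (∗). □

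Taking $p=\Theta(2^{n/3})$ and $e=\Theta(2^{n/2})$, we obtain:

**Corollary 5.4** *For arbitrarily large $p$, there is a function retrieved by an asymmetric net with $p$ units such that every Hopfield net computing it from all states has $\Omega(p^{3/2}/\sqrt{\log p})$ units. Likewise, for arbitrarily large $e$, a function retrieved with $e$ edges can require $\Omega(e^2/\log e)$ edges in such a Hopfield net.*

By Proposition 4.3 and the simulation of Šíma *et al.* (2000), $O(p)$ units suffice as soon as one unit may be initialized.

## 6 Conclusion and Open Problems

We have determined which functions polynomial size synchronous nets can retrieve when no unit is initialized. The answer is NP/poly ∩ coNP/poly for asymmetric nets, PLS/poly for Hopfield nets, and P/poly for Hopfield nets with small weights. In this setting symmetry has a provable polynomial cost, which is nearly quadratic in the number of work units or edges. For almost all functions, a retrieving Hopfield net improves on a feedforward threshold circuit by at most a constant factor in size.

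Our characterizations concern mappings that preserve a key. Describing all mappings computed without hidden units remains open. In particular, the proof of Theorem 5.2 uses the preservation of the key, and we know of no explicit function giving a comparable separation when the key may be overwritten.

The worst-case cost of symmetry is also undetermined. A polynomial simulation would imply PLS/poly = NP/poly ∩ coNP/poly, so we expect the cost to be superpolynomial. A more accessible goal is to improve the exponent $3/2$ in Corollary 5.4.
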